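# Network Topology from Intrinsic Noise: For Generic Variances, Isolated Minimal Solutions Only Add Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear network with one independent noise source per measured state is in general not determined by its output spectral density. The candidates of minimal order come from an Algebraic Riccati Equation (ARE), can be exponentially many, and have different graphs. This paper asks how those graphs are related to the true one. We prove that, for every network of minimal order and almost all noise variances, each isolated solution contains every true link. Neither the topology nor the dynamics need be generic.

When the ARE has finitely many solutions, a sparsest candidate therefore has the true topology for almost all variances, with no minimum-phase assumption. It also has the true link dynamics if the graph has no twins, that is, no two nodes that are parents of each other and share all other parents. This graph condition cannot be weakened. For simple zeros without mirror-image coincidences, we give an algorithm that reaches the true topology from any one solution without enumerating the others. If the latent states are also noisy, the minimum-phase network still contains every true link for almost all variances, but a sparsest network need not.

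## I. Introduction

Reconstructing a network from its own fluctuations requires a choice among the spectral factors of the output. Hayden, Yuan and Gonçalves [1] studied this choice for dynamical structure functions [2] in which each manifest state has its own noise source. They proved that the minimum-phase solution is unique up to signs, and that the other solutions of minimal order are governed by an ARE. Since phase cannot be read from the spectral density, this appears to leave the topology undetermined.

In the two-solution example of [1], the second network keeps the true link and acquires one more. We ask whether this is an accident. Can a spectrally equivalent network lose a true link, and which links can it gain?

Previous work mostly removes the phase ambiguity by assumption or by using further information. The identifiability theory of [3] takes the modules to be stable and the noise model to be stably invertible. The non-causal Wiener filter of [4] needs no phase condition, but recovers only the undirected kin graph. In econometrics the ambiguity is described by Blaschke matrices [5] and can be resolved with non-Gaussian inputs [6]. The results of [7] on hidden components require non-Gaussian noise or no influence of the observed components on the hidden ones.

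Preferring the sparsest model is an established principle in causal inference [8]. It rests on conditions of faithfulness type, which are usually justified by drawing all coefficients at random (see [9] for time series). That argument says nothing about a given network, whose coefficients may be equal or otherwise tied. The question closest to ours is that of Gill and Li [10], who determine the edges common to all output-equivalent deterministic networks. Their ambiguity arises from unobservable states, whereas all systems here are observable.

We make three contributions, each for a fixed network of minimal order and almost all values of its noise variances. First, an isolated solution keeps every true link, and nodes that share a reflected zero inherit each other's parents. Second, if there are finitely many spectral factors up to rotation, sparsity identifies every topology, and the graphs on which it always identifies the link dynamics are exactly those without twins. Third, under further conditions on the zeros, the choice between a zero and its mirror image can be made by counting the nonzero rows and columns of one residue.

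Section II sets up the problem and Section III proves these results. Section IV shows that generic variances, isolation and minimal order are each needed. Section V treats noise on the latent states, and Section VI concludes. The remaining proofs are in the appendices.

### Notation

We write $M(i,j)$ and $M(i,:)$ for an element and a row of $M$, $e_i$ for a unit vector, and $G^*(s)=G(-s)^T$. A rational function is nonzero if it is not identically zero. A square matrix is *unmixed* if $\lambda+\mu\ne0$ for all eigenvalues $\lambda,\mu$, including $\lambda=\mu$. It is *cyclic* if each eigenvalue has one Jordan block. Except in Section V, "almost all" means outside the zero set of a nonzero polynomial.

## II. Preliminaries

### A. Networks

Consider
$$\dot x=Ax+B\xi,\qquad y=Cx,\qquad C=[\,I\ \ 0\,],$$
with $n$ states, $p$ inputs and $p$ outputs. Partition $A$ and $B$ by manifest and latent states. Let $W=A_{11}+A_{12}(sI-A_{22})^{-1}A_{21}$, with diagonal part $W_D$. The dynamical structure function is
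$$Q=(sI-W_D)^{-1}(W-W_D),\qquad P=(sI-W_D)^{-1}\big(B_1+A_{12}(sI-A_{22})^{-1}B_2\big).$$
The matrix $Q$ is strictly proper with zero diagonal, and the transfer matrix is $G=(I-Q)^{-1}P$.

**Definition 1.** A *network* is a controllable and observable system of this form with $A$ Hurwitz and $P$ diagonal and invertible. It has a *link* $j\to i$ if $Q(i,j)\ne0$.

Any stable $G$ for which $sG(s)$ tends to an invertible diagonal matrix is the transfer matrix of a network, since it has a minimal realization with $C=[\,I\ \ 0\,]$ and $B_2=0$.

We work with
$$H=G^{-1}=P^{-1}(I-Q),\qquad Q=I-H_D^{-1}H, \tag{1}$$
where $H_D$ is the diagonal part of $H$. For any matrix $M$, put $N_i(M)=\{j:M(i,j)\neq0\}$. Then $N_i:=N_i(H)$ consists of node $i$ and its parents. Distinct nodes $i,k$ are *twins* if $N_i=N_k$. Twins form a two-cycle, so a graph without two-cycles has none.

### B. Spectral Factorization

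The input is white noise with covariance $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)>0$. Write $T=\Sigma^{-1}=\operatorname{diag}(\tau_1,\dots,\tau_p)$. The output spectral density is $\Phi=G\Sigma G^*$. As in [1], we consider only variances at which the following holds.

**Assumption 1 (Global minimality).** No spectral factor of $\Phi$ has degree less than $n$.

This holds for every $\sigma$ if no zero of $G$ is the negative of a pole. Indeed, $G^*$ is then analytic and invertible at each pole of $G$, so $\Phi$ has degree $2n$.

A *factor* is a stable, strictly proper, $p\times p$ matrix $G'$ of degree $n$ with $G'G'^*=\Phi$. A *solution* is a factor that is the transfer matrix of a network. The true solution is $G\Sigma^{1/2}$.

**Lemma 1** ([11]; see [1, Lemma 2]). *The factors are the matrices $C(sI-A)^{-1}B'$, with $B'\in\mathbb R^{n\times p}$, for which some symmetric $S$ satisfies*
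$$B'B'^T=B\Sigma B^T+AS+SA^T,\qquad SC^T=0. \tag{2}$$

Each factor determines its $S$. Let $\mathcal S$ be the set of all these matrices.

**Definition 2.** A factor is *isolated* if its $S$ is an isolated point of $\mathcal S$. The density $\Phi$ is of *finite type* if $\mathcal S$ is finite.

Both notions can be checked from $\Phi$, because a change of reference factor or basis changes $\mathcal S$ by a translation and a congruence. If $B=[\,I\ \ 0\,]^T$, then $\mathcal S$ consists of the matrices $\operatorname{diag}(0,Y)$ with
$$A_{22}Y+YA_{22}^T-YA_{12}^TTA_{12}Y=0, \tag{3}$$
which is the ARE of [1]. For general $B$, we mean by solutions of the ARE the elements of $\mathcal S$.

### C. Reflection of Zeros

A subspace with basis matrix $V$ is *output-nulling* if, for some $U$ and $\Lambda$,
$$CV=0,\qquad AV+BU=V\Lambda .$$
These equations give
$$C(sI-A)^{-1}V=-GU(sI-\Lambda)^{-1}. \tag{4}$$
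If $Bw=Vx$, then (4) gives $w=-U(sI-\Lambda)^{-1}x$, so $w=0$. Hence $[\,B\ \ V\,]$ has full column rank and $V$ determines $(U,\Lambda)$. This pair is observable because $(C,A)$ is.

Let $(V_*,U_*,Z)$ describe the largest output-nulling subspace. The eigenvalues of $Z$ are the zeros of $G$, and $\det(sI-A)\det G$ is a constant multiple of $\det(sI-Z)$ [12]. The other pairs $(U,\Lambda)$ are the restrictions of $(U_*,Z)$ to invariant subspaces of $Z$. None of these objects depends on $\sigma$.

Given an invertible symmetric solution of
$$X\Lambda+\Lambda^TX=U^TTU, \tag{5}$$
define
$$\Psi=I-UX^{-1}(sI+\Lambda^T)^{-1}U^TT . \tag{6}$$
With $K=X^{-1}U^TT$, equation (5) reads $\Lambda-KU=-X^{-1}\Lambda^TX$. Consequently
$$\Psi^{-1}=I+U(sI-\Lambda)^{-1}K=\Sigma\Psi^*T,\qquad \det\Psi=\frac{\det(sI-\Lambda)}{\det(sI+\Lambda^T)}. \tag{7}$$

The following parametrization is classical [13], [14], and its last assertion is essentially in [1]. Appendix A gives a proof in the present notation.

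**Lemma 2.** *The elements of $\mathcal S$ are the matrices $VX^{-1}V^T$, where $V$ is output-nulling and $X$ is an invertible symmetric solution of (5). The corresponding factors are given by*
$$G'^{-1}=O^T\Sigma^{-1/2}\Psi H,\qquad O\text{ orthogonal}. \tag{8}$$
*If $G'$ is a solution, then $O$ is diagonal.*

The zero subspace gives $S=0$ and $\Psi=I$. By (7), the zeros of $G'$ are those of $G$ with the eigenvalues of $\Lambda$ negated. We call these the *reflected* zeros. For any factor, put
$$N_i'=N_i(\Psi H).$$
For a solution, (8) shows that these sets describe its graph.

**Lemma 3.**

*(a) For any observable pair $(U,\Lambda)$ with $\Lambda$ unmixed, (5) has a unique solution. It is linear in $\tau$ and invertible for all $\tau>0$.*

*(b) There is a finite family of output-nulling subspaces with unmixed $\Lambda$, independent of $\sigma$, that contains the subspace of every isolated factor.*

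*(c) If $\Phi$ is of finite type, then $\Lambda$ is cyclic for every factor.*

*(d) If $Z$ is unmixed, the true solution is isolated. If $Z$ is also cyclic, $\Phi$ is of finite type.*

The proof is in Appendix B.

**Definition 3.** For a pair $(U,\Lambda)$, let $\mathcal O_i$ be the span of the rows $U(i,:)\Lambda^h$, $h\ge0$. Distinct nodes are *coupled*, written $i\sim k$, if $\mathcal O_i\cap\mathcal O_k\ne\{0\}$. The *cluster* $[i]$ is the connected component of $i$ under this relation.

A simple zero $\lambda$, with $Zx=\lambda x$ and $x\neq 0$, has *direction* $u=U_*x$. When the reflected zeros are simple, $i\sim k$ means that one of them has $u(i)u(k)\ne0$. If $B=[\,I\ \ 0\,]^T$, then $(U_*,Z)=(-A_{12},A_{22})$, so a reflected latent mode feeds both nodes.

## III. Main Results

### A. The Links of Equivalent Networks

**Theorem 1.** *Fix any network. For almost all $\sigma$, under Assumption 1, every isolated factor satisfies*
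$$N_i'\ \supseteq\ N_i\cup\bigcup_{k\sim i}N_k\qquad\text{for all } i. \tag{9}$$
*If $\Phi$ is of finite type, every factor satisfies (9) and*
$$N_i'\ \subseteq\ \bigcup_{k\in[i]}N_k\qquad\text{for all } i. \tag{10}$$
*In that case, a solution has $Q'=Q$ if and only if it couples no two nodes.*

The danger in (9) is cancellation among the rows of $H$ that $\Psi$ combines. We exclude it by making all but one or two nodes very noisy, a limit in the spirit of the asymptotic filtering problems of [15]. In the next three lemmas, $(U,\Lambda)$ is any observable pair with $\Lambda$ unmixed and of dimension $m$.

**Lemma 4.** *If $\Psi$ is diagonal, no two nodes are coupled.*

*Proof.* The pair $(\Lambda-KU,K)$ is similar to $(-\Lambda^T,U^TT)$, so $(\Lambda,K)$ is controllable. Thus $U(sI-\Lambda)^{-1}K$ has McMillan degree $m$, and its $i$th row has degree $\dim\mathcal O_i$. If this matrix is diagonal, then $m=\sum_i\dim\mathcal O_i$. By observability the $\mathcal O_i$ span a space of dimension $m$, so their sum is direct. ∎

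For a nonempty set $\mathcal I$ of nodes, let $\Psi_{\mathcal I}$ be the matrix (6) formed from the observable part of $(U(\mathcal I,:),\Lambda)$ and the variances of the nodes in $\mathcal I$.

**Lemma 5.** *Order the nodes with $\mathcal I$ first, and replace $\tau_k$ by $\varepsilon\tau_k$ for $k\notin\mathcal I$. Then, whenever $-s$ is not an eigenvalue of $\Lambda$,*
$$\lim_{\varepsilon\downarrow0}\Psi(\mathcal I,:)=[\,\Psi_{\mathcal I}\ \ 0\,].$$

*Proof.* Choose a basis in which
$$\Lambda=\begin{bmatrix}\Lambda_1&0\\ \Lambda_{21}&\Lambda_2\end{bmatrix},\qquad U=\begin{bmatrix}U_{11}&0\\U_{21}&U_{22}\end{bmatrix},\qquad T=\begin{bmatrix}T_1&0\\0&\varepsilon T_2\end{bmatrix},$$
with $(U_{11},\Lambda_1)$ observable. The pair $(U_{22},\Lambda_2)$ is observable because $(U,\Lambda)$ is. Let $X_a$ solve (5) for $(U_{aa},\Lambda_a,T_a)$, $a=1,2$. Both solutions are invertible by Lemma 3(a).

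By linearity, $X=\operatorname{diag}(X_1,0)+\varepsilon\tilde X$, where $\tilde X$ is independent of $\varepsilon$ and has lower right block $X_2$. With $D=\operatorname{diag}(I,\varepsilon I)$, we obtain
$$D^{-1}X\to\begin{bmatrix}X_1&0\\ \tilde X_{21}&X_2\end{bmatrix},\qquad D^{-1}(sI+\Lambda^T)^{-1}U^TT\to\begin{bmatrix}F_1&0\\0&F_2\end{bmatrix},$$
where $F_a=(sI+\Lambda_a^T)^{-1}U_{aa}^TT_a$. The first limit is invertible. The rows $\mathcal I$ of (6) therefore converge to $[\,I-U_{11}X_1^{-1}F_1\ \ \ 0\,]$. ∎

**Lemma 6.** *For any $p\times p$ rational matrix $H$ and almost all $\sigma$, the set $N_i(\Psi H)$ contains $N_i(H)$ and every $N_k(H)$ with $k\sim i$.*

*Proof.* By Lemma 3(a), $\det X\cdot(\Psi H)(i,j)$ is a polynomial in $\tau$ whose coefficients are rational in $s$. It suffices to show that it is not the zero polynomial.

If $H(i,j)\neq0$, take $\mathcal I=\{i\}$ in Lemma 5. Then $(\Psi H)(i,j)$ tends to $\Psi_{\mathcal I}H(i,j)$. This is nonzero because $\Psi_{\mathcal I}(\infty)=1$.

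If $H(i,j)=0$, $H(k,j)\ne0$ and $k\sim i$, take $\mathcal I=\{i,k\}$. The limit is now $\Psi_{\mathcal I}(i,k)H(k,j)$. Suppose that $\Psi_{\mathcal I}(i,k)=0$. The same element of the inverse of this $2\times2$ matrix then vanishes, and (7) gives $\Psi_{\mathcal I}(k,i)=0$. Thus $\Psi_{\mathcal I}$ is diagonal. Passing to the observable part preserves $\mathcal O_i$ and $\mathcal O_k$, so this contradicts Lemma 4. ∎

*Proof of Theorem 1.* Apply Lemma 6 to each of the finitely many subspaces in Lemma 3(b). This proves (9) outside the zero set of a single nonzero polynomial.

Now let $\Phi$ be of finite type, so that every factor is isolated and has cyclic, unmixed $\Lambda$. Decompose $\Lambda$ into real primary blocks $\Lambda_a$, with corresponding column blocks $U_a$ of $U$. The invariant row spaces of each $\Lambda_a$ form a chain. If $U_a(i,:)\ne0$, then $\mathcal O_i$ contains the smallest nonzero member of that chain. The nonzero rows of $U_a$ therefore lie in one cluster.

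After grouping by clusters, $U$ and $\Lambda$ are block diagonal. By uniqueness so is $X$, and hence so is $\Psi$. This proves (10).

Finally, by (1) and (8), $Q'=Q$ if and only if $\Psi$ is diagonal. The block structure shows that this holds when no nodes are coupled, and Lemma 4 gives the converse. ∎

**Remark 1.** A link is protected by the variance of the node it enters. The polynomial in Lemma 6 is homogeneous of degree $m$, and the limit with $\mathcal I=\{i\}$ is valid whatever the other variances are. Hence, for a given unmixed subspace and any fixed values of the other variances, at most $m\le n-p$ values of $\sigma_i$ erase a given link into $i$.

The bounds (9) and (10) coincide if the nodes of each cluster are pairwise coupled, as when one simple real zero or conjugate pair is reflected. For zeros in general position, the upper bound is exact.

**Proposition 1.** *Suppose that the reflected zeros $\lambda_1,\dots,\lambda_m$ are simple and that $\Lambda$ is unmixed. There is a nonzero polynomial $g$, depending only on their directions, such that if $g(\lambda_1,\dots,\lambda_m)\ne0$, then (10) is an equality for almost all $\sigma$.*

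The proof is in Appendix C.

### B. Identifiability without Minimum Phase

**Theorem 2.** *Fix any network. For almost all $\sigma$, under Assumption 1, the following hold.*

*(a) If the true solution is isolated, every sparsest isolated solution has the true graph. This applies in particular if $\Phi$ is of finite type or $Z$ is unmixed.*

*(b) If $\Phi$ is of finite type and the true graph has no twins, every sparsest solution has $Q'=Q$ and $P'P'^*=P\Sigma P^*$.*

*Conversely, every graph with twins is the graph of a network for which Assumption 1 holds and $\Phi$ is of finite type for all $\sigma$, but which, for almost all $\sigma$, has a solution with the same graph and $Q'\ne Q$.*

*Proof.* Part (a) follows from (9) and Lemma 3(d).

In (b), a sparsest solution has $N_i'=N_i$ for all $i$, by (a). If it coupled $i$ and $k$, then (9) would give $N_k\subseteq N_i$ and $N_i\subseteq N_k$, making them twins. So no nodes are coupled, $\Psi$ is diagonal and $Q'=Q$. By (7), $\Psi\Psi^*=I$, and (8) then gives $P'P'^*=P\Sigma P^*$.

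For the converse, let $i,k$ be twins in a graph with adjacency matrix $M$, where $M(a,b)=1$ for a link $b\to a$. Take
$$A=\begin{bmatrix}M-cI&e_i+e_k\\ e_i^T&-1\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\end{bmatrix}.$$
For large $c$ this is a network with the given graph. Its only zero is $-1$, so Assumption 1 holds and $\Phi$ is of finite type. Reflecting this zero with $O=I$ gives a factor with $sG'\to\Sigma^{1/2}$, which is therefore a solution. It couples exactly $i$ and $k$. By Theorem 1 it has the same graph and $Q'\neq Q$. ∎

### C. A Constructive Algorithm

A direct use of Theorem 2 could require examining $2^{n-p}$ factors. The following procedure treats each zero separately. It starts from any one solution $G'$. If $B_1$ is invertible, one may use the minimum-phase factor, normalized so that $\lim_{s\to\infty} sG'(s)$ is positive diagonal.

1. Compute the zeros of $G'$ and the residue of $\Phi^{-1}$ at each.
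2. Mark a zero if its residue has more nonzero columns than nonzero rows.
3. Form $\Psi'$ from (5) and (6), using the marked zeros of $G'$ and unit variances. Set $\hat H=\Psi'G'^{-1}$.
4. Return $\hat Q=I-\hat H_D^{-1}\hat H$.

This takes one eigendecomposition, at most $n-p$ residues and one Lyapunov equation.

**Assumption 2.** The matrix $Z$ is unmixed and has simple eigenvalues. If a zero $\lambda$ has a direction $u$ with at least two nonzero elements, then no nonzero $H(k,j)$ with $u(k)\ne0$ vanishes at $-\lambda$.

**Theorem 3.** *Fix a network satisfying Assumption 2. For almost all $\sigma$, under Assumption 1, $\hat Q$ has the true graph, whichever solution is used to start. If the graph has no twins, then $\hat Q=Q$.*

*Proof.* The matrix $H$ is the lower right block of the inverse of
$$\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}.$$
At a simple zero $\lambda$, the residue of this inverse is a nonzero multiple of the outer product of the right and left null vectors. The lower part of the right null vector is the direction $u\ne0$. The lower part of the left null vector is nonzero by controllability. Hence $H$ has residue $uv^T$ with $v\ne0$.

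Since $H$ is analytic at $-\lambda$, the residues of $\Phi^{-1}=H^*TH$ at $\lambda$ and $-\lambda$ are
$$wv^T\quad\text{and}\quad -vw^T,\qquad\text{where } w=H(-\lambda)^TTu .$$

Call $\lambda$ *harmless* if the sets $N_k$ with $u(k)\neq0$ are all equal. Suppose that it is not. Each element of $w$ is a linear form in $\tau$, and Assumption 2 gives, for almost all $\sigma$,
$$\operatorname{supp}v\ \subseteq\bigcap_{u(k)\ne0}N_k\ \subsetneq\bigcup_{u(k)\ne0}N_k=\operatorname{supp}w .$$
The factor $G'$ has exactly one of $\pm\lambda$ as a zero. Step 2 marks it if it is $-\lambda$ and leaves it unmarked if it is $\lambda$.

By Lemma 2, $\hat H^{-1}$ is a factor, so $\hat H=O^T\Sigma^{-1/2}\Psi H$ for some $\Psi$. Here $O$ is diagonal, because $G'$ is a solution and $\Psi'(\infty)=I$. By the previous paragraph, $\Psi$ reflects only harmless zeros. The sets $N_k$ are therefore constant on each cluster. The density is of finite type by Lemma 3(d), so (9) and (10) give $N_i(\hat H)=N_i$. Without twins, every cluster is a single node, so $\Psi$ is diagonal and $\hat Q=Q$. ∎

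## IV. Examples

### A. Example with Exceptional Variances

Let
$$A=\begin{bmatrix}-9&0&2\\-4&-2&1\\-24&0&5\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}\frac{(s+1)(s+3)}{s-5}&0\\[2pt] \frac{4(s+1)}{s-5}&s+2\end{bmatrix}.$$
The poles are $-1,-2,-3$ and the only link is $1\to2$. The only zero is $5$, with direction $(2,1)^T$. Reflecting it gives the minimum-phase solution, for which
$$(\Psi H)(1,2)=\frac{-20\tau_2(s+2)}{(4\tau_1+\tau_2)(s+5)},\qquad (\Psi H)(2,1)=\frac{4(\tau_2-\tau_1)(s+1)}{(4\tau_1+\tau_2)(s+5)}.$$
For $\sigma_1\neq\sigma_2$ it has both links, as Theorem 1 predicts. For $\sigma_1=\sigma_2$ it has only the reversed link $2\to1$. The exceptional set can therefore be nonempty, and can contain equal variances.

The residue of $\Phi^{-1}$ at $-5$ is
$$-24\begin{bmatrix}\tfrac85(\tau_2-\tau_1)&-3\tau_2\\0&0\end{bmatrix}.$$
For $\sigma_1\ne\sigma_2$ it has two nonzero columns and one nonzero row. Started from the minimum-phase solution, the algorithm marks this zero and recovers the true $Q$.

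### B. Example with a Continuum of Solutions

Let
$$H=\frac{s+2}{s+3}\begin{bmatrix}s+1&0&0\\1&s+1&0\\4&0&s+1\end{bmatrix}.$$
This is a minimum-phase network with $n=6$, $Z=-3I$ and $U_*$ invertible. Every real $u\ne0$ gives a solution, with
$$\Psi=I+\frac{6uu^TT}{(s-3)\,u^TTu}.$$
The element $(\Psi H)(2,1)$ vanishes if
$$4\tau_1u_1+\tau_2u_2+4\tau_3u_3=0,\qquad u^TTu+6\tau_1u_1u_2=0 .$$
At $T=I$, the vectors $(1,0,-1)$ and $(4,-4,-3)$ lie in this plane, and the quadratic form takes the values $2$ and $-55$ on them. The form is thus indefinite on the plane for all $T$ near $I$, and has a nonzero null vector there. Some solution therefore loses the link $1\to2$ throughout an open set of variances. Theorem 1 does not extend to non-isolated solutions.

### C. Example with One Additional State

Let $H=\begin{bmatrix}s+1&0\\1&s+2\end{bmatrix}$. For any $\sigma$, put $\kappa=\sqrt{\sigma_1/\sigma_2}$ and $\gamma=\sqrt{1+\kappa^2}$, and define
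$$H'=\frac1{s-\gamma}\begin{bmatrix}s-1&-\kappa\\-\kappa&s+1\end{bmatrix}\Sigma^{-1/2}H .$$
The left factor is all-pass and has a stable inverse of degree one. Hence $H'^{-1}$ is a network with the same spectral density and at most three states. It has $H'(2,1)=0$ and $H'(1,2)\ne0$. One state beyond the minimal order suffices to reverse the link, for every choice of variances.

## V. Full Intrinsic Noise

Now let every state have its own noise source, so that $B=I$ and the covariance is $\operatorname{diag}(\Sigma,E)$ with $E>0$ diagonal. Assume only that $A$ is Hurwitz and $(C,A)$ is observable. Put $H=sI-W$, whose off-diagonal pattern is that of $Q$.

Let $Y$ be the stabilizing solution of
$$A_{22}Y+YA_{22}^T-YA_{12}^TTA_{12}Y+E=0,$$
and put $L=YA_{12}^TT$. Taking $S=\operatorname{diag}(0,Y)$ as in (2) shows that $C(sI-A)^{-1}[\,I\ \ L^T\,]^T\Sigma^{1/2}$ is a spectral factor. It is minimum phase, since $A_{22}-LA_{12}$ is Hurwitz. Its inverse is $\Sigma^{-1/2}\Psi_EH$, where
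$$\Psi_E=I-A_{12}(sI-A_{22}+LA_{12})^{-1}L .$$
This is the network obtained by wrongly assuming minimum phase and noise-free latent states. Its links record which past outputs enter the prediction of each output, so its graph is that of Granger causality.

**Theorem 4.** *For every Hurwitz $A$ with $(C,A)$ observable, and all variances outside a set of Lebesgue measure zero, the minimum-phase network contains every true link.*

*Proof.* Let $(U,\Lambda)$ be the restriction of the observable pair $(-A_{12},A_{22})$ to the spectral subspace of the open right half-plane. Then $\Lambda$ is unmixed. Fix $\sigma$ for which Lemma 6 holds for this pair.

Let $E=\varepsilon I$ and $\varepsilon\downarrow0$. The stabilizing solution is positive semidefinite and monotone in $E$ [14]. It therefore converges to a solution $Y_0\ge0$ of (3), whose closed-loop matrix has no eigenvalue in the open right half-plane.

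By (3), the range of $Y_0$ is $A_{22}$-invariant, and on it the inverse of $Y_0$ is a positive definite solution of (5). By observability, the eigenvalues of $A_{22}$ on this range lie in the open right half-plane. The eigenvalues on the quotient are also closed-loop eigenvalues, so none of them does. The range is therefore the subspace chosen above, and $\Psi_E\to\Psi$.

If $H(i,j)\ne0$, it follows that $(\Psi_EH)(i,j)$ is nonzero at some real $s>0$ for small $\varepsilon$. By the implicit function theorem, $Y$ is real analytic in the variances on the positive orthant. So is this element at the chosen $s$, and its zero set thus has measure zero. ∎

### A. Example with a Sparser False Network

Theorem 2 does not extend to this noise model. Consider
$$A=\begin{bmatrix}-3&0&0&0\\0&-3&1&1\\1&1&-3&1\\1&0&0&-1\end{bmatrix}$$
with $p=3$ and a latent state $z$ whose noise has variance $\eta$. The links are $1\to2$, $1\to3$ and $2\leftrightarrow3$.

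Add $AS+SA^T$ to the noise covariance, with $S=\sigma_3e_4e_4^T$. This preserves $\Phi$. Then change variable to
$$z'=z-\sigma_3(\tau_2y_2+\tau_3y_3).$$
The noise covariance is again diagonal, with latent variance $\eta-2\sigma_3-\sigma_3^2(\tau_2+\tau_3)$. This is positive on an open set of variances.

The coefficient of $y_1$ in $\dot z'$ is $1-\sigma_3\tau_3=0$. Also $y_1$ does not appear in $\dot y_2$, and the equation for $y_1$ is unchanged. The new network has lost $1\to2$ and gained no link.

Both systems are globally minimal for almost all variances. Indeed, this property is controllability of $(A,RC^T)$, where the state covariance $R$ is linear in the variances, and it holds at $\eta=0$.

## VI. Discussion and Conclusions

When a spectral density has finitely many minimal factors up to rotation, and the variances are generic, the graphs of its solutions have a least element, which is the true graph. Sparsity can then replace the minimum-phase assumption for every topology. The link dynamics are recovered as well on every graph without twins.

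These results concern an exactly known spectral density. Near the exceptional variances a surviving link can be arbitrarily weak, as Section IV-A shows, so finite-sample guarantees will need a quantitative margin. We have not determined whether enumeration can be avoided without Assumption 2.

## Appendix A: Proof of Lemma 2

Let $S$ and $B'$ satisfy (2). Write $S=VYV^T$, with $V$ of full column rank and $Y=X^{-1}$ symmetric and invertible. Then $CV=0$.

Let $\Pi$ be a matrix whose kernel is the range of $V$. By (2), $\Pi B'B'^T\Pi^T=\Pi B\Sigma B^T\Pi^T$, so $\Pi B'=\Pi B\Sigma^{1/2}O$ for some orthogonal $O$. Thus
$$B'=(B-VK)\Sigma^{1/2}O$$
for some $K$, and (2) becomes
$$(AVY+B\Sigma K^T)V^T+V(AVY+B\Sigma K^T)^T=VK\Sigma K^TV^T. \tag{11}$$

Put $U=\Sigma K^TX$, so that $K=X^{-1}U^TT$. Multiplying (11) on the left by $\Pi$ gives $AV+BU=V\Lambda$ for some $\Lambda$. Equation (11) then reduces to $\Lambda Y+Y\Lambda^T=YU^TTUY$, which is (5). Conversely, any such $V$ and $X$ satisfy (11) with this $K$.

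By (4) and (7),
$$C(sI-A)^{-1}B'=G\Psi^{-1}\Sigma^{1/2}O,$$
which is (8).

If $G'$ is a solution, put
$$\Theta=G'^{-1}G\Sigma^{1/2}=P'^{-1}(I-Q')(I-Q)^{-1}P\Sigma^{1/2}.$$
Since $P,P'$ are diagonal and $Q,Q'$ are strictly proper, $\Theta(i,i)\,\Theta^{-1}(i,i)\to1$ as $s\to\infty$. By (8), $\Theta\to O^T$. Hence $O(i,i)^2=1$ for all $i$, and the orthogonal matrix $O$ is diagonal. ∎

## Appendix B: Proof of Lemma 3

(a) The Lyapunov operator is invertible because $\Lambda$ is unmixed. If $Xx=0$ with $x$ real, then (5) gives $x^TU^TTUx=0$. So $Ux=0$, and then $X\Lambda x=0$. The kernel of $X$ is thus an unobservable subspace and must be zero.

(b) Consider an isolated factor. Suppose that $\Lambda^Ta=\lambda a$ and $\Lambda^Tb=-\lambda b$ with $a,b\ne0$. The real or imaginary part of $ab^T+ba^T$ is then a nonzero symmetric solution $X_0$ of the homogeneous form of (5). The matrices $V(X+\varepsilon X_0)^{-1}V^T$ contradict isolation. Hence $\Lambda$ is unmixed.

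Suppose next that its subspace is a limit of other $Z$-invariant subspaces of the same dimension. Their pairs $(U,\Lambda)$ converge in suitable bases and are eventually unmixed. By (a), they give other elements of $\mathcal S$ converging to $S$, again a contradiction. The subspace is therefore an isolated point of the set of invariant subspaces of $Z$. This is a real algebraic set independent of $\sigma$, and it has finitely many isolated points.

(c) By (b), $\Lambda$ is unmixed. An eigenvalue with two independent eigenvectors would give infinitely many real invariant subspaces of $\Lambda$, each with unmixed restriction. By (a) and Lemma 2, $\mathcal S$ would be infinite.

(d) Take $V_*$ and $V=V_*M$ to have orthonormal columns, and let $X_*$ solve (5) for $(U_*,Z)$. By uniqueness, $X=M^TX_*M$. Every nonzero $S\in\mathcal S$ therefore has $\|S\|=\|X^{-1}\|\ge1/\|X_*\|$, so $0$ is isolated. If $Z$ is cyclic, it has finitely many invariant subspaces, and each gives one element of $\mathcal S$. ∎

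## Appendix C: Proof of Proposition 1

The inclusion (10) holds as before, because $\Lambda$ is cyclic and unmixed. Let $j$ belong to its right side. By Lemma 6 we may assume that $j\notin N_i$. Choose a shortest chain $i=k_0\sim k_1\sim\dots\sim k_r$ with $j\in N_{k_r}$, and let $\mathcal I$ be its set of nodes. In the limit of Lemma 5,
$$(\Psi H)(i,j)\to\Psi_{\mathcal I}(k_0,k_r)\,H(k_r,j).$$
It suffices to show that the first factor is nonzero.

Restrict the directions $u_a$ and the matrix $T$ to $\mathcal I$, and discard the zeros whose restricted direction vanishes. Formula (6) is invariant under complex changes of basis. In an eigenbasis,
$$X(a,b)=\frac{u_a^TTu_b}{\lambda_a+\lambda_b}.$$
Regard the $\lambda_a$, $\tau_k$ and $s$ as independent complex variables. As $\lambda_b\to0$, only the element $X(b,b)$ diverges. By induction, every principal minor of $X$ is a nonzero rational function. The same limit removes the zero $\lambda_b$ from $\Psi_{\mathcal I}$.

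Remove zeros in this way until only $\lambda_1,\dots,\lambda_r$ remain, numbered so that $\lambda_t$ couples $k_{t-1}$ and $k_t$. Since the chain is shortest, $u_t$ is supported on exactly these two nodes. The remaining $X$ is tridiagonal with nonzero off-diagonal elements, so
$$X^{-1}(1,r)=\pm\frac{\prod_{t<r}X(t,t+1)}{\det X}\neq0.$$
The element $\Psi_{\mathcal I}(k_0,k_r)$ has become
$$-\frac{u_1(k_0)\,X^{-1}(1,r)\,u_r(k_r)\,\tau_{k_r}}{s+\lambda_r}\ne0 .$$

It was therefore a nonzero rational function before the limits were taken. Choose a nonzero coefficient of its numerator, viewed as a polynomial in $\tau$ and $s$. Let $g$ be the product of these coefficients over all chordless chains of coupled nodes. If $g(\lambda_1,\dots,\lambda_m)\ne0$, each required element of $\Psi H$ is nonzero for some $\tau>0$, and hence for almost all $\sigma$. ∎
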